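# Poisson Statistics and Fock–Space Localization in the Outer Spectrum of Bosonic Embedded Ensembles of Extensive Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$–body embedded Gaussian ensembles for $m$ Bosons in a fixed number $l\ge2$ of single–particle states, as $m\to\infty$ with $k/m\to c\in(0,1)$. Beyond a finite energy $E_0(l,c)$, a range that holds a positive fraction of the levels, we prove that the eigenstates are localized in Fock space. In that range the unfolded spectrum converges to a Poisson process in the unitary case and to a Poisson process of doublets in the orthogonal case. As $c\to0$, the energy $E_0$ can be lowered to the percolation threshold of the Bargmann–Fock field in $2(l-1)$ dimensions. For $l=2$ the fraction of levels not covered then tends to zero. For fixed $k\ge2$ and $l\ge2$ we prove a weaker statement: the ensemble–averaged two–level correlations show no level repulsion.

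## 1. Introduction

The level statistics of many complex quantum systems agree with random–matrix theory (RMT), although a Gaussian random matrix couples all particles at once and physical forces do not. The embedded ensembles of Mon and French [1] were designed to close this gap. A random interaction of rank $k$ acts on $m$ particles in $l$ degenerate single–particle states, and $k=m$ gives back the Gaussian ensembles. Which spectral fluctuations arise for $k<m$? Much is known about mean level densities [2], but the local statistics have largely resisted analytical treatment [3]. For $l\to\infty$, Benet, Rupp and Weidenmüller [4] argued that RMT fluctuations hold whenever $2k>m$.

Bosons admit a second limit, $m\to\infty$ at fixed $l$. Asaga, Benet, Rupp and Weidenmüller [5,6] showed that for fixed $k$ the ensemble is then not ergodic. For $l=2$ they found numerically overlapping picket fences and eigenstates localized in Fock space. They left open an analytical account of these features and the behaviour at larger $l$, where simulations at small $m/l$ had suggested RMT statistics [7]. Later work on $l=2$ traced the picket fences to torus quantization [8]. Simulations at larger $k$ showed Poisson–like tails in the spacing distribution and, in the orthogonal case, a peak of nearly degenerate doublets [9]. We know of no earlier proof of a limit law for the local statistics at fixed $l$ with $2\le k<m$.

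In this paper we fix $l\ge2$ and let $m\to\infty$ with $k/m\to c\in(0,1)$. Our main results, Theorems 1 and 2 in Section 8, are the following.

(i) At every energy beyond a finite threshold $E_0(l,c)$, the unfolded levels converge to a Poisson process, with every level doubled in the orthogonal case. This range holds a positive, possibly small, fraction of the spectrum. Since $c$ may be close to one, the criterion $2k>m$ fails there.

(ii) In the same range, the spacing distribution of a single member of the ensemble converges to the ensemble value. The eigenstates are essentially condensates with a bounded number of excited particles, or superpositions of two conjugate condensates in the orthogonal case.

(iii) As $c\to0$, the threshold can be lowered to a percolation threshold. For $l=2$ the latter is zero, so that (i) and (ii) cover all but a vanishing fraction of the levels.

For fixed $k\ge2$ we do not obtain a limit law. Theorem 3 shows, however, that the averaged two–level correlations lack level repulsion for every $l\ge2$.

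The proofs treat the interaction as a short–range random operator on the manifold of condensates, analogous to a disordered lowest Landau level. Several ideas come from the theory of Anderson localization: spectral averaging and density bounds [10], induction on length scales [11], percolation as the starting point of that induction [12], and the route from independent cells to Poisson statistics [13]. A Fock–space Anderson picture for driven Bosons appears in [14].

The main obstacle is to exclude two close levels in one region. Minami's estimate [13] needs perturbations of rank one, and its continuum substitute [15] uses the kinetic energy near the bottom of the spectrum. Neither is available here. Like Klopp [16], we vary two coupling constants. We control the result by convexity and by the eigenvector expansion of the second moment found in [5,6].

## 2. Definitions

Put $d=l-1$ and $r=m-k$. Let $\mathcal H_j$ be the space of $j$ Bosons, of dimension $N_j=\binom{j+d}{d}$, and let $N=N_m$. The $k$–body matrix elements form a real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrix $W$ on $\mathcal H_k$, with density proportional to $\exp(-\beta\operatorname{tr}W^2/4)$.

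For an operator $a$ on $\mathcal H_k$, let $\Phi(a)$ be the compression of $a\otimes1$ from $\mathcal H_k\otimes\mathcal H_r$ to $\mathcal H_m$. The interaction of [5] is $V_k=\binom mk\Phi(W)$. We work with
$$H=\Phi(W),$$
and write $H^O$ or $H^U$ when the symmetry class matters.

The map $\Phi$ preserves positivity, commutes with the action of $U(l)$, and satisfies $\Phi(1)=1$. By Schur's lemma, $\operatorname{tr}\Phi(a)=(N/N_k)\operatorname{tr}a$. For $\beta=2$ the law of $H$ is $U(l)$–invariant, so the average of any function of $H$ is a multiple of the identity.

The levels are $\lambda_1\le\dots\le\lambda_N$. The mean staircase function is $\bar n(E)=\mathbb E\,\#\{j:\lambda_j\le E\}$, and $u_j=\bar n(\lambda_j)$ are the unfolded levels.

For a unit vector $x\in\mathbb C^l$, let $x^j=x^{\otimes j}$ be the condensate. Let $\pi_x$ be the projection on $x^k$, and put $U_x=\Phi(\pi_x)$. The operator $\hat n_x$ counts the particles outside the state $x$, and $Q_{x,n}$ is the projection on $\hat n_x\le n$ in $\mathcal H_m$.

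Unit vectors modulo phase form $X=\mathbb{CP}^d$. We write $dx$ for its invariant probability measure and $|A|$ for the measure of a set. Open balls $B(x,L)$ refer to the distance
$$\operatorname{dist}(x,y)=\sqrt k\,\arccos|\langle x,y\rangle| .$$
For $L\le\pi\sqrt k/2$ we have
$$N_j\!\int x^j(x^j)^*dx=1,\qquad |\langle x,y\rangle|^j\le e^{-j\operatorname{dist}(x,y)^2/2k},\qquad |B(x,L)|=\sin^{2d}\frac L{\sqrt k}.\tag{1}$$
The first identity gives
$$\int|\langle x,y\rangle|^t\,dy\le Ct^{-d}.\tag{2}$$
An *$L$–net* is a maximal $L$–separated subset of $X$. The balls of radius $L$ about its points cover $X$, and a ball of radius $R\ge L$ contains at most $C(R/L)^{2d}$ of its points. We fix one net for each $L$.

Let $\mathcal L$ be the space of functions on the unit sphere with $\phi(e^{it}x)=e^{-imt}\phi(x)$ and $\|\phi\|^2=N\int|\phi|^2dx<\infty$. The map $\psi\mapsto\langle x^m,\psi\rangle$ embeds $\mathcal H_m$ isometrically in $\mathcal L$. Let $\Pi$ be the projection on $\mathcal H_m$. We extend operators on $\mathcal H_m$ by zero to $\mathcal L$, where indicator functions $1_A$ act by multiplication. For such an operator $T$,
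$$\operatorname{tr}(1_AT)=N\int_A\langle x^m,Tx^m\rangle\,dx.\tag{3}$$
The Hilbert–Schmidt norm is denoted by $\|\cdot\|_2$.

## 3. The Second Moment

With $W(x,y)=\langle x^k,Wy^k\rangle$, the integral kernel of $H$ with respect to $dy$ is
$$H(x,y)=N\langle x,y\rangle^r\,W(x,y).\tag{4}$$
For $\beta=2$,
$$\mathbb E\,W(x,y)\overline{W(x',y')}=\langle x,x'\rangle^k\langle y',y\rangle^k.\tag{5}$$
In both classes $\mathbb E|W(x,y)|^2\le2$. Thus $H$ has short range, and its distant parts are almost independent.

To quantify this, let $\Gamma(A,\eta)$ be the $L^2$ norm of the kernel (4) on the set $\{x\in A,\ \operatorname{dist}(x,y)\ge\eta\}$. Put $T_A=N_k\int_A\pi_y\,dy$ and $X_+=\{x:\operatorname{Im}\bar x_1x_2>0\}$.

**Lemma 1.** *Let $k/m\le c_1<1$. The following hold with $C=C(l,c_1)$.*

*(a) $\mathbb E\,\Gamma(A,\eta)^2\le CN|A|\,e^{-r\eta^2/2k}$.*

*(b) $\|1_AU_x\|^2\le C(N/N_k)\,e^{-\operatorname{dist}(x,A)^2/2}$.*

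*(c) Given finitely many disjoint sets $A_\mu$, one can couple $H^U$ with mutually independent Hermitian operators $H_\mu$ so that, for every set $B$,*
$$\mathbb E\|1_B(H^U-H_\mu)\|_2^2\le CN|B|\,e^{-\operatorname{dist}(B,A_\mu^c)^2/C}.$$

*(d) One can couple $H^O$ and $H^U$ so that $H^O-H^U$ obeys the same bound, with $X_+$ in place of $A_\mu$.*

*Proof.* For (a), bound one factor $|\langle x,y\rangle|^r$ in $|H(x,y)|^2$ by (1) and integrate the other by (2). Since $0\le U_x\le1$, the left side of (b) is at most $\operatorname{tr}(1_AU_x)=N\int_A|\langle x,y\rangle|^{2k}dy$, which is treated in the same way.

For (c), complete the sets to a partition. The map $\iota\phi=\bigoplus_\mu T_{A_\mu}^{1/2}\phi$ is an isometry, so we may write $W=\iota^*G\iota$ with $G$ a GUE matrix on the direct sum. The matrices $W_\mu=T_{A_\mu}^{1/2}G_{\mu\mu}T_{A_\mu}^{1/2}$ are independent. Put $H_\mu=\Phi(W_\mu)$ and $t(x)=\langle x^k,T_{A_\mu}x^k\rangle$. Then
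$$\mathbb E|W(x,y)-W_\mu(x,y)|^2=1-t(x)t(y),\qquad 1-t(x)\le Ce^{-\operatorname{dist}(x,A_\mu^c)^2/2}.$$
Let $x\in B$ and $R=\operatorname{dist}(B,A_\mu^c)$. Pairs with $\operatorname{dist}(x,y)\ge R/2$ are treated as in (a). In all other pairs, both points are at distance at least $R/2$ from $A_\mu^c$. This proves (c).

For (d), use the partition $X_+,X_+^c$. Since $T_{X_+^c}=\overline{T_{X_+}}$, the map $\iota$ intertwines complex conjugation with the conjugation $\mathcal C(u,v)=(\bar v,\bar u)$. Put $G'=(G+\mathcal CG\mathcal C)/\sqrt2$. Then $\iota^*G'\iota$ is a GOE matrix, while the first diagonal block of $G'$ is a GUE matrix. The proof of (c) applies to $G'$, with variances at most doubled. We couple the two constructions so that their first diagonal blocks coincide. ∎

These bounds also control tails, because a centred Gaussian vector $G$ in a Hilbert space satisfies
$$\mathbb P\big(\|G\|^2>t\,\mathbb E\|G\|^2\big)\le2e^{-t/4}.\tag{6}$$

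Let $\partial_\eta A$ be the set of points at distance less than $\eta$ from both $A$ and $A^c$. We have $[H,1_A]=1_{A^c}H1_A-1_AH1_{A^c}$. Splitting $\phi$ into its parts on and off $\partial_\eta A$ gives, for $A\subset B$,
$$\|[H,1_A]\phi\|\le\Gamma(B,0)\,\|1_{\partial_\eta A}\phi\|+\Gamma(B,\eta)\,\|\phi\|.\tag{7}$$

## 4. The Mean Level Density

Let $a_x=\pi_x$ for $\beta=2$ and $a_x=\pi_x+\pi_{\bar x}$ for $\beta=1$. Decompose orthogonally
$$W=W'+\xi a_x.\tag{8}$$
The Gaussian variable $\xi$ is independent of $W'$. Its variance lies in $[\frac12,1]$, so its density is at most $e^{-\xi^2/2}$.

**Lemma 2.** *Let $I$ be a finite union of intervals.*

*(a) For every $W'$, $\int\langle x^m,1_I(H)x^m\rangle\,d\xi\le|I|$. Hence $\mathbb E\langle x^m,1_I(H)x^m\rangle\le|I|$, and the mean number of levels in $I$ is at most $N|I|$.*

*(b) Let $\beta=2$, let $k/m\to c\in(0,1)$, and let $I$ lie in a fixed bounded set. For large $m$, the mean number of levels in $I$ is at least $N|I|/C$.*

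*Proof.* (a) The operator $U=\Phi(a_x)$ dominates the projection on $x^m$. So $x^m=U^{1/2}v$ with $v\in\operatorname{Ran}U$ and $\|v\|\le1$. For $\operatorname{Im}z>0$ the resolvent identity gives, on $\operatorname{Ran}U$,
$$U^{1/2}(H-z)^{-1}U^{1/2}=(S+\xi)^{-1},$$
where $S$ does not depend on $\xi$ and $\operatorname{Im}S<0$. Contour integration gives $\int\operatorname{Im}(S+\xi)^{-1}d\xi=\pi$. Stone's formula and Fatou's lemma give the first claim. The others follow from it and from (3).

(b) Fix $\theta\in(c,1)$. In (8), replace $a_x$ by $a=\theta^{\hat n_x}$, and put $U=\Phi(a)$ and $H'=\Phi(W')$. On $\mathcal H_m$ we have $U\ge\theta^{\hat n_x}$, $Ux^m=x^m$ and $\operatorname{tr}U\le C$. Since $1\le\|a\|_2\le C$, the density $w$ of $\xi$ is bounded below on bounded sets.

Each level increases with $\xi$ and passes an energy $t$ exactly once, at $\xi=\xi_j(t)$. First–order perturbation theory and a change of variables give
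$$\frac{\operatorname{tr}U}{N}\,\mathbb E\,\#\{j:\lambda_j\in I\}=\mathbb E\operatorname{tr}\big(U1_I(H)\big)=\int_I\mathbb E\sum_jw(\xi_j(t))\,dt.$$
The numbers $-\xi_j(t)$ are the eigenvalues of $U^{-1/2}(H'-t)U^{-1/2}$. Applying this matrix to $x^m$ shows that
$$\min_j|\xi_j(t)|\le\|U^{-1/2}Hx^m\|+|\xi|+|t|.$$
If $v\in\mathcal H_k$ is a unit vector with $\hat n_x=j$, the projection of $v\otimes x^r$ on $\mathcal H_m$ has squared norm $\binom kj/\binom mj\le(k/m)^j$. Therefore
$$\mathbb E\|U^{-1/2}Hx^m\|^2\le\sum_j\binom{j+d-1}{j}\Big(\frac k{m\theta}\Big)^j\le C.$$
So $\min_j|\xi_j(t)|\le C$ with probability at least $\frac12$, which proves (b). ∎

## 5. Localization

Fix an energy $E\ne0$ and the exponents
$$q=2d+1,\qquad\alpha=5d+3,\qquad K=7d+5.$$
We always take $L\ge m/k$, so that $N|B(x,2L)|\le CL^{3d}$. We also take $L$ large, in a way that depends only on $l$, on $c_1$ and on a positive lower bound for $|E|$.

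Let $Z(x,L)$ be the smallest $z\ge0$ such that
$$\|1_{B(x,L)}\phi\|\le L^\alpha\|1_{B(x,2L)}(H-E)\phi\|+\frac zL\|\phi\|\quad\text{for all }\phi\in\mathcal L,\tag{9}$$
$$\|1_{B(x,2L)}H1_{B(x,3L)^c}\|\le ze^{-L}.\tag{10}$$
As a function of the operator $1_{B(x,2L)}H$, it is Lipschitz with constant $e^L$. We call $x$ *good* at scale $L$ if $Z(x,L)\le2$, and *bad* otherwise. Approximate solutions are small in regions made of good points.

**Lemma 3.** *Fix an integer $J\ge1$, and let $L$ be large, depending also on $J$. Let $S$ have diameter at most $L^3$, and suppose that all $L$–net points in its $4JL$–neighbourhood $S^+$ are good. If $|E'-E|\le L^{-\alpha-1}$, then*
$$\|1_S\phi\|\le L^{\alpha+1}\|1_{S^+}(H-E')\phi\|+L^{-J/2}\|\phi\|.$$

*Proof.* For good $y$, apply (9) to $1_{B(y,3L)}\phi$ and use (10):
$$\|1_{B(y,L)}\phi\|\le L^\alpha\|1_{B(y,2L)}(H-E')\phi\|+\frac3L\|1_{B(y,3L)}\phi\|+2L^\alpha e^{-L}\|\phi\|.$$
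Let $S_i$ be the $4iL$–neighbourhood of $S$, with $S_0=S$. Sum the squares over the net points within distance $L$ of $S_i$. The balls have bounded overlap, so for $i<J$
$$\|1_{S_i}\phi\|\le CL^\alpha\|1_{S^+}(H-E')\phi\|+\frac CL\|1_{S_{i+1}}\phi\|+CL^{\alpha+2d}e^{-L}\|\phi\|.$$
Iterating $J$ times gives the claim. ∎

From here to the end of Section 7, $\beta=2$. The law of $Z(x,L)$ then does not depend on $x$.

**Lemma 4.** *Let $B=B(x,2L)$. Outside an event of probability $CL^{-q-2}$, the following implication holds. Suppose there are $\eta>0$ and a set $A$ with $B(x,L)\subset A\subset B$ such that $\Gamma(B,\eta)\le L^{-K}$ and*
$$\|1_{\partial_\eta A}\phi\|\le L^{-K}\|\phi\|\quad\text{whenever}\quad1_B(H-E)\phi=0.$$
*Then $Z(x,L)\le1$.*

*Proof.* By Lemma 1(a) and (6), we may assume that $\Gamma(B,0)\le L^{2d}$ and $\Gamma(B,L)\le e^{-L}$. The second bound gives (10) with $z=1$. We may also assume that
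$$\|(H-E)v\|\ge L^{-\alpha}\|v\|\quad\text{for all }v\text{ supported in }B.\tag{11}$$
Indeed, otherwise $\operatorname{tr}(1_B1_I(H))\ge\frac34$ for $I=[E-2L^{-\alpha},E+2L^{-\alpha}]$. By (3) and Lemma 2(a), this has probability at most $CL^{3d-\alpha}=CL^{-q-2}$.

Let $1_B(H-E)\phi=0$. Then $(H-E)1_A\phi=[H,1_A]\phi$, which by (7) has norm at most $L^{-\alpha-1}\|\phi\|$. By (11), $\|1_A\phi\|\le\|\phi\|/L$.

Moreover, (11) bounds the adjoint of $1_B(H-E)$ from below. So $1_B(H-E)$ is bounded below by $L^{-\alpha}$ on the orthogonal complement of its kernel. Decomposing a general $\phi$ along the kernel and its complement gives (9) with $z=1$. ∎

Put $J_0=4K$, $Y=100J_0$ and $L_j=Y^jL_0$.

**Proposition 5.** *There is $p_*=p_*(l)>0$ with the following property. If $L_0\ge m/k$ is large and $\mathbb P(Z(x,L_0)>1)\le p_*$, then for all $j\ge0$*
$$\mathbb P\big(Z(x,L_j)>1\big)\le p_*\,(L_j/L_0)^{-q}.\tag{12}$$

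*Proof.* Let $p_j$ be the left side of (12), and put $L=L_j$, $L'=L_{j+1}$.

If $\operatorname{dist}(y,y')\ge6L$, apply Lemma 1(c) to $B(y,3L)$ and $B(y',3L)$. It provides independent variables that differ from $Z(y,L)$ and $Z(y',L)$ by at most $\frac12$, outside an event of probability $e^{-L}$. So both points are bad with probability at most $(p_j+e^{-L})^2+e^{-L}$. Hence, outside an event of probability $C_1(p_j^2+e^{-L})$ with $C_1=C_1(l)$, the bad net points in $B(x,2L')$ lie within $6L$ of each other.

In that case one of the radii $t=\frac54L'$ and $t=\frac74L'$ has no bad net point $y$ with $|\operatorname{dist}(x,y)-t|\le L'/5$. Take $A=B(x,t)$ and $\eta=L$. If $1_{B(x,2L')}(H-E)\phi=0$, Lemma 3 with $J=J_0$ gives
$$\|1_{\partial_LA}\phi\|\le L^{-2K}\|\phi\|\le L'^{-K}\|\phi\|.$$
By Lemma 1(a), $\Gamma(B(x,2L'),L)\le L'^{-K}$ outside an event of probability $e^{-L}$. Lemma 4 at scale $L'$ now yields
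$$p_{j+1}\le C_1p_j^2+L_{j+1}^{-q-1}.$$
With $p_*=Y^{-q}/(2C_1)$ and $L_0^{-q-1}\le p_*/2$, the bound (12) follows by induction. ∎

Now let $k/m\to c\in(0,1)$, and fix a large $L_0\ge2/c$. With probability at least $1-p_*$, the ball $B=B(x,2L_0)$ satisfies $\Gamma(B,0)\le L_0^{2d}$ and $\Gamma(B,L_0)\le e^{-L_0}$. Since
$$|E|\,\|1_B\phi\|\le\|1_B(H-E)\phi\|+\Gamma(B,0)\|\phi\|,$$
these bounds imply $Z(x,L_0)\le1$ whenever $|E|\ge L_0^{2d+1}$. Thus, for large $m$, **the bound (12) holds at all $|E|\ge E_0$, with $E_0=L_0^{2d+1}$.**

## 6. The Percolation Threshold

For small $c$, this value of $E_0$ can be much improved. Let $F$ be the Bargmann–Fock field, the centred Gaussian field on $\mathbb C^d=\mathbb R^{2d}$ with covariance $e^{-|z-z'|^2}$. Let $E_*=E_*(l)$ be the infimum of the levels $E$ for which $\{F\ge E\}$ almost surely has no unbounded component.

We use three published facts [17, Theorem 1.2 and Remark 1.3]:

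- One has $0\le E_*<\infty$.
- In the plane, $E_*=0$. This was first proved in [18].
- For $E>E_*$ there is $b>0$ such that, for $R\ge2$, a path in $\{F\ge E\}$ joins $[-1,1]^{2d}$ to the complement of $[-R,R]^{2d}$ with probability at most $e^{-bR}$.

**Proposition 6.** *Let $\delta>0$. If $c$ is small enough, $k/m\to c$ and $m$ is large, then (12) holds with $L_0=2/c$ at all $|E|\ge E_*+4\delta$.*

*Proof.* Since $-H$ has the law of $H$, assume $E>0$. Put $L=2/c$, $B=B(x,2L)$, $M=L^{1/20}$ and $\eta=L^{-1/5}$. For large $m$ we have $m/k\le L$ and $r/k\ge L/4$. By Proposition 5 and Lemma 4, it suffices to verify the hypothesis of Lemma 4 outside events whose probability tends to zero when first $m\to\infty$ and then $c\to0$.

*Regularity.* Let $f(y)=W(y,y)$ be the energy of the condensate $y$. Take $x=(1,0,\dots,0)$ and use the chart $y(z)=(1,z/\sqrt k)/\sqrt{1+|z|^2/k}$. Then
$$\langle y(z),y(z')\rangle^k\to e^{\bar z\cdot z'-|z|^2/2-|z'|^2/2}$$
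locally uniformly with all derivatives. By (5) and Sobolev's inequality, the $C^1$ norm of $W(y(z),y(z'))$ on a fixed ball has all moments bounded uniformly in $k$.

Invariance and a union bound over $CL^{2d}$ unit balls show the following, outside an event of probability $C/L$. For all $y,y'\in B$ with $\operatorname{dist}(y,y')\le1$,
$$|W(y,y')|\le M,\qquad|f(y)-f(y')|+|W(y,y')-\langle y,y'\rangle^kf(y)|\le M\operatorname{dist}(y,y').\tag{13}$$
By Lemma 1(a) we may also assume that $\Gamma(B,\eta)\le e^{-\sqrt L}$.

*A barrier.* The same bounds show that $f(y(z))$ converges in law to $F$, locally uniformly. Let $A$ be the component of $x$ in
$$\overline{B(x,5L/4)}\cup\{f\ge E_*+\delta\}.$$
Compare with $F$ at the level $E_*+\delta/2$. The probability that $A\not\subset B(x,7L/4)$ then has upper limit at most $CL^{2d}e^{-b'L}$, with $b'>0$. We discard this event.

On the topological boundary $\partial A$ we have $f\le E_*+\delta$. Let $D_i$ be the $i\eta$–neighbourhood of $\partial A$, so that $\partial_\eta A\subset D_1$. By (13), $f\le h:=E_*+2\delta$ on $D=D_{10K+1}$.

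*Decay in the barrier.* By (1) and (2),
$$N\int|\langle y,y'\rangle|^r\operatorname{dist}(y,y')^t\,dy'\le CL^{-t/2}\qquad(t=\tfrac12,1).\tag{14}$$
Put $g=\sqrt{h-f}$ on $D$. For $y,y'\in D$ at distance less than $\eta$, (13) gives
$$W(y,y')=\langle y,y'\rangle^k\big(h-g(y)g(y')\big)+O\big(M\operatorname{dist}(y,y')^{1/2}\big).$$
The kernel of $\Pi$ is $N\langle y,y'\rangle^m$. By (14) and Schur's test, its part at distances at least $\eta$ has norm at most $C\eta^{-1}L^{-1/2}$. The same test then shows that the compressions of $H$ and of $h\Pi-g\Pi g$ to $D$ differ in norm by at most
$$CML^{-1/4}+CM\eta^{-1}L^{-1/2}+\Gamma(B,\eta)\le\delta.$$
Since $h>0$ and $0\le\Pi\le1$, it follows that $\langle v,(E-H)v\rangle\ge\delta\|v\|^2$ for all $v$ supported in $D$.

Let $1_B(H-E)\phi=0$, and for $i<10K$ put $\chi=(1-\operatorname{dist}(\cdot,D_i)/\eta)_+$. Then $(E-H)\chi\phi=[\chi,H]\phi$. Using (13) and (14) once more,
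$$\delta\|1_{D_i}\phi\|\le\|1_{D_{i+1}}[\chi,H]\phi\|\le CL^{-1/4}\|1_{D_{i+2}}\phi\|+e^{-\sqrt L}\|\phi\|.$$
Iterating $5K$ times gives $\|1_{D_1}\phi\|\le L^{-K}\|\phi\|$, as Lemma 4 requires. ∎

## 7. Pairs of Levels

Two approximate eigenstates that respond differently to two perturbations are unlikely to sit at prescribed energies simultaneously.

**Lemma 7.** *Let $0\le a_1,a_2\le1$ be operators on $\mathcal H_k$, and put $t=1+\operatorname{tr}\Phi(a_1+a_2)$. Let $E_1,E_2\in\mathbb R$, $\varepsilon>0$ and $0<\gamma\le1$. The probability that there are unit vectors $\phi_1,\phi_2\in\mathcal H_m$ with*
$$\|(H-E_i)\phi_i\|\le\varepsilon\quad(i=1,2),\qquad\big|\det\big(\langle\phi_i,\Phi(a_j)\phi_i\rangle\big)_{i,j}\big|\ge\gamma$$
*is at most $Ct^4\varepsilon^2\gamma^{-4}$.*

*Proof.* We may assume that $a_1,a_2$ are linearly independent. Write $W=W'+\tau_1a_1+\tau_2a_2$ with $W'$ orthogonal to both, and condition on $W'$. The density of $\tau\in\mathbb R^2$ is at most $\|a_1\|_2\|a_2\|_2\le t^2$. Consider the convex function
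$$\Psi(\tau)=\sum_{i=1}^2\operatorname{tr}(H-E_i)_+=\max_{0\le R_1,R_2\le1}\ \sum_{i=1}^2\operatorname{tr}R_i(H-E_i).$$

Suppose that the event occurs at $\tau$. Let $P_i=1_{(E_i,\infty)}(H)$, let $\varpi_i$ be the projection on $\phi_i$, and put
$$R_i=(1-\varpi_i)P_i(1-\varpi_i)+s_i\varpi_i,\qquad0\le s_i\le1.$$
Then $0\le R_i\le1$. Expanding $P_i-R_i$ gives $\operatorname{tr}(P_i-R_i)(H-E_i)\le4\varepsilon$. So the vector $p$ with components $p_j=\operatorname{tr}(R_1+R_2)\Phi(a_j)$ satisfies
$$\Psi(\tau')\ge\Psi(\tau)+p\cdot(\tau'-\tau)-8\varepsilon\quad\text{for all }\tau'.\tag{15}$$
As $s_1,s_2$ vary, $p$ fills a parallelogram in $[0,2t]^2$. Its area is at least $\gamma$ and its sides have length at most $\sqrt2$. It therefore contains a disc of radius $\gamma/3$.

Cover $[0,2t]^2$ by $Ct^2/\gamma^2$ sets of diameter $\gamma/3$. Suppose that the event occurs at $\tau\ne\tau'$ and that the two discs have their centres in the same set. We can then choose $p$ and $p'$ in the two discs with
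$$(p-p')\cdot(\tau-\tau')\le-\frac\gamma3|\tau-\tau'|.$$
Adding the two inequalities (15) shows that the left side is at least $-16\varepsilon$. Hence $|\tau-\tau'|\le48\varepsilon/\gamma$. The event thus occurs on a set of $\tau$ of area at most $Ct^2\varepsilon^2\gamma^{-4}$. ∎

Next we show that the interaction distinguishes any two sufficiently different localized states. Let $k/m\to c\in(0,1)$. Call a unit vector $\phi\in\mathcal H_m$ *$\rho$–concentrated at $x$* if $\|1_{B(x,10\rho)^c}\phi\|\le2\rho^{-1/3}$.

**Lemma 8.** *Let $\rho$ be large and $n=\lceil\rho^{2d+4}\rceil$. There is $\gamma=\gamma(\rho,l,c)>0$ such that the following hold for large $m$.*

*(a) If $\phi$ is $\rho$–concentrated at $x$, then $\|(1-Q_{x,n})\phi\|\le3\rho^{-1/3}$.*

*(b) If $\phi_1,\phi_2$ are $\rho$–concentrated at $x$ and $|\langle\phi_1,\phi_2\rangle|\le\frac12$, then some $y\in X$ satisfies*
$$|\langle\phi_1,U_y\phi_1\rangle-\langle\phi_2,U_y\phi_2\rangle|\ge\gamma.$$

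*Proof.* Write $Q=Q_{x,n}$. For $y\in B(x,10\rho)$, the mean of $\hat n_x$ in the state $y^m$ is at most $C\rho^2$. Markov's inequality and (3) give $\|(\Pi-Q)1_{B(x,10\rho)}\|_2^2\le C\rho^{2d+2}/n$. This proves (a).

For (b), recall that the operators on $\mathcal H_j$ split into inequivalent irreducible $U(l)$–modules labelled by $s=0,\dots,j$. These are the eigenspaces of the second moment in [5,6]. The $s$th has highest weight $(s,0,\dots,0,-s)$ and contains $(b_1^\dagger b_2)^s$, where $b_i$ are the Bose operators. On it,
$$\sum_{i,i'}\|[b_i^\dagger b_{i'},D]\|_2^2=2s(s+d)\|D\|_2^2,\qquad N_j\int|\langle y^j,Dy^j\rangle|^2dy=\kappa_j(s)\|D\|_2^2,\tag{16}$$
where
$$\kappa_j(s)=\prod_{i=0}^{s-1}\frac{j-i}{j+d+1+i}.$$
The first formula is the Casimir eigenvalue. The second is the eigenvalue of the Berezin transform [19]. By Schur's lemma it can be checked on $(b_1^\dagger b_2)^s$, whose squared norm is $s!^2\binom{j+d+s}{2s+d}$.

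We have $\langle y^m,\Phi(a)y^m\rangle=\langle y^k,ay^k\rangle$. So on the $s$th module, for $s\le k$, both $\Phi$ and its adjoint multiply squared norms by
$$\frac{N\kappa_k(s)}{N_k\kappa_m(s)}\ge\kappa_k(s).$$
The left side equals $\Lambda^{(s)}(m-k)/\binom mk^2$ in the notation of [5].

Let $D=\phi_1\phi_1^*-\phi_2\phi_2^*$, with components $D_s$. Then $\frac32\le\|D\|_2^2\le2$, and $\|D-QDQ\|_2\le12\rho^{-1/3}$ by (a). Take $x$ as the first basis vector and replace $b_1^\dagger b_1$ by $b_1^\dagger b_1-m$, which does not change commutators. Every generator then has norm at most $\sqrt{m(n+1)}$ on $\operatorname{Ran}Q$.

By (16), the components of $QDQ$ with $s>s_0=4l\sqrt{m(n+1)}$ have total norm at most $\frac12$. Hence $\sum_{s\le s_0}\|D_s\|_2^2\ge\frac12$. For $s\le s_0$ we have $\kappa_k(s)\ge e^{-Cn}$. The function $u(y)=\operatorname{tr}(DU_y)$ therefore satisfies
$$N_k\int u^2\,dy\ge\sum_{s\le s_0}\kappa_k(s)^2\|D_s\|_2^2\ge\tfrac12e^{-2Cn}.$$
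Since $N_k\int|u|\,dy\le2$, we get $\sup|u|\ge\frac14e^{-2Cn}$. ∎

## 8. Spectral Fluctuations

Let $\Xi_E=\sum_j\delta_{u_j-\bar n(E)}$ be the unfolded spectrum seen from the energy $E$.

**Theorem 1.** *Fix $l\ge2$ and $0<c<1$. There is a finite $E_0=E_0(l,c)>0$ such that the following hold for $\beta=1,2$, as $m\to\infty$ with $k/m\to c$.*

*(a) Let finitely many energies $E_i$, which may depend on $m$, converge to distinct limits of modulus greater than $E_0$. Then the random measures $\frac\beta2\Xi_{E_i}$ converge jointly in law to independent Poisson processes of intensity $\beta/2$.*

*(b) Let $\Delta\subset\{|E|>E_0\}$ be a compact interval of positive length, and let $s>0$. The mean number of levels in $\Delta$ is of order $N$, and*
$$\frac{\#\{j:\lambda_j\in\Delta,\ u_{j+1}-u_j>s\}}{\mathbb E\,\#\{j:\lambda_j\in\Delta\}}\longrightarrow\frac\beta2e^{-\beta s/2}\quad\text{in probability.}$$

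*(c) Let $|E|>E_0$ and $T,\epsilon>0$. There is $n$, independent of $m$, such that for large $m$ the following holds with probability at least $1-\epsilon$. Every normalized eigenvector with $|\lambda-E|\le T/N$ lies, for some $x$, within distance $\epsilon$ of $\operatorname{Ran}Q_{x,n}$ if $\beta=2$, and of $\operatorname{Ran}Q_{x,n}+\operatorname{Ran}Q_{\bar x,n}$ if $\beta=1$.*

**Theorem 2.** *The threshold can be chosen so that $E_0(l,c)\to E_*(l)$ as $c\to0$. For $l=2$, the mean fraction of levels with $|E|\le E_0$ then tends to zero with $c$.*

We prove Theorem 1 for any $E_0>0$ such that (12) holds, with one $L_0$, at all $|E|\ge E_0$ for large $m$. Section 5 provides such an $E_0$ for every $c$. Theorem 2 then follows from Proposition 6, from $E_*(2)=0$, and from Lemma 2(a), which bounds the fraction in question by $2E_0$.

*Proof of Theorem 1.*

**Step 1: windows and cells.** Let $\bar n_U$ be the staircase function for $\beta=2$. Choose finite unions $I_i^0$ of bounded intervals, and put
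$$I_i=\{t:\bar n_U(t)-\bar n_U(E_i)\in I_i^0\},\qquad I=\bigcup_iI_i,\qquad\Lambda=\sum_i|I_i^0|.$$
By Lemma 2(b), $I_i\subset[E_i-T/N,E_i+T/N]$ for some fixed $T$.

Let $L$ be the largest scale $L_j\le N^{1/(40d)}$, and note that $L^2=o(\sqrt k)$. Let $\rho$ be a large fixed scale among the $L_j$. We let $m\to\infty$ first and $\rho\to\infty$ afterwards. Constants $C$ do not depend on $\rho$.

Enumerate an $(L^2/8)$–net as $(x_\mu)$. For $t\in[L^2/8,L^2/4]$, the cells
$$A_\mu=B(x_\mu,t)\setminus\bigcup_{\mu'<\mu}B(x_{\mu'},t)$$
partition $X$. They have diameter at most $L^2/2$, and there are at most $N$ of them. By averaging over $t$, we can choose it so that the points within $L^{3/2}$ of one of the bounding spheres have total measure at most $CL^{-1/2}$.

Let $A_\mu'$ and $A_\mu''$ consist of the points at distance at least $L$ and $L^{3/2}$, respectively, from $A_\mu^c$. For $\beta=1$, keep only the cells at distance more than $3L^2$ from $X_+^c$. In both cases $\sum_\mu|A_\mu''|\to\beta/2$.

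Use the couplings of Lemma 1(c) and (d). By (6) there is an event $\Omega$, of probability at least $1-N^{-10}$, on which
$$\Gamma(X,0)\le N,\qquad\Gamma(X,L)\le N^{-20},\qquad\|(H^U-H_\mu)1_{A_\mu'}\|\le N^{-20}\quad\text{for all }\mu.$$
For $\beta=1$ we also require on $\Omega$ that $\|1_B(H^O-H^U)\|\le e^{-2L}$, where $B=\{y:\operatorname{dist}(y,X_+^c)\ge L\}$.

Let $\mathcal E_\mu$ be the event that $\|(H_\mu-t)\phi\|\le N^{-10}$ for some $t\in I$ and some unit vector $\phi$ supported in $A_\mu'$. These events are independent, and they are the same for both symmetry classes. Put $\nu_\mu=\operatorname{tr}(1_{A_\mu'}1_I(H))$. Steps 2 and 3 prove that
$$\sum_\mu\mathbb E\,|\nu_\mu-1_{\mathcal E_\mu}|\to0.\tag{17}$$

**Step 2: the surroundings of a level.** For $x\in A_\mu''$, let $\mathcal G_x$ be the following event. At every energy $E_i$ and every scale $\rho\le L_j\le L$, all $L_j$–net points $y$ with $4L_j\le\operatorname{dist}(x,y)\le R_j$ are good. Here $R_j=20L_{j+1}$ if $L_j<L$, and $R_j=2L^2$ if $L_j=L$.

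By (12), the probability that one of these variables $Z(y,L_j)$ exceeds $\frac32$ is at most $C\rho^{-q}+CL^{2d-q}\le C/\rho$. For $\beta=1$ this uses the coupling with $H^U$.

Decompose $W$ as in (8). By Lemma 1(b), $\|1_{B(y,2L_j)}\Phi(a_x)\|\le Ce^{-L_j^2}$. So each $Z(y,L_j)$ changes by at most $\frac12$ as $\xi$ ranges over $[-\rho,\rho]$. If $\mathcal G_x$ fails for one such $\xi$, then some $Z(y,L_j)$ exceeds $\frac32$ for all of them. The set of $W'$ for which this happens thus has probability at most $C/\rho$. Applying Lemma 2(a) separately to $|\xi|\le\rho$ and $|\xi|>\rho$ gives
$$\mathbb E\big[1_{\mathcal G_x^c}\langle x^m,1_I(H)x^m\rangle\big]\le|I|\big(C/\rho+e^{-\rho^2/2}\big).$$
Put $\mathcal G_\mu=\bigcup_{x\in A_\mu''}\mathcal G_x$. Integrating over $x$, and using Lemma 2(a) on $A_\mu'\setminus A_\mu''$, we obtain
$$\sum_\mu\mathbb E\big[\nu_\mu1_{\mathcal G_\mu^c}\big]\le C/\rho+o(1).\tag{18}$$

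The event $\Omega\cap\mathcal G_x$ has two consequences. First, let $\psi$ be a normalized eigenvector with eigenvalue $\lambda\in I$. Lemma 3, with $S=\partial_LA_\mu'$ and a large fixed $J$, gives $\|1_S\psi\|\le N^{-20}$. By (7),
$$\|(H-\lambda)1_{A_\mu'}\psi\|\le2N^{-19}.\tag{19}$$

Second, let $\phi$ be a unit vector supported in $A_\mu'$ with $\|(H-E_i)\phi\|\le3T/N$. Apply Lemma 3 with $J=1$ at scale $L_j$ to the annulus $10L_j\le\operatorname{dist}(x,\cdot)<10L_{j+1}$, for $\rho\le L_j<L$. Apply it also at scale $L$ to $10L\le\operatorname{dist}(x,\cdot)<L^2$. Summing,
$$\|1_{B(x,10\rho)^c}\phi\|\le C\rho^{-1/2}+CL^{\alpha+1}/N\le\rho^{-1/3}.\tag{20}$$

**Step 3: at most one level per cell.** Let $\mathcal M_\mu$ be the event that there are a point $x$ and unit vectors $\phi_1,\phi_2$ supported in $A_\mu'$ such that:

- both satisfy $\|1_{B(x,10\rho)^c}\phi_s\|\le\rho^{-1/3}$;
- $|\langle\phi_1,\phi_2\rangle|\le\frac14$;
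- each satisfies $\|(H^U-E_i)\phi_s\|\le3T/N$ for some $i$.

We claim that
$$\mathbb P(\mathcal M_\mu)\le C_\rho L^{20d}N^{-2}\le C_\rho N^{-3/2}.\tag{21}$$

Since $H^U$ vanishes on the complement of $\mathcal H_m$ and $|E_i|\ge E_0$, we have $\|(1-\Pi)\phi_s\|\le C/N$. Replace $\phi_s$ by its normalized projection on $\mathcal H_m$. Lemma 8(b) provides a point $y$, and by Lemma 1(b) this point lies within distance $L$ of $A_\mu'$.

We have $\|U_y-U_{y'}\|\le\operatorname{dist}(y,y')$. At the cost of halving $\gamma$, we may therefore take $y$ in a fixed $(\gamma/4)$–net. This leaves $C_\rho L^{4d}$ choices. By Lemma 1(b), $\langle\phi_s,\Phi(T_{A_\mu})\phi_s\rangle=1-o(1)$. For $a_1=\pi_y$ and $a_2=T_{A_\mu}$, the determinant in Lemma 7 thus has modulus at least $\gamma/3$. That lemma, with $t\le CL^{4d}$ and $\varepsilon=4T/N$, proves (21).

Now work on $\Omega\cap\mathcal G_\mu$. Let $S_i$ be the compression of $1_{A_\mu'}$ to $\operatorname{Ran}1_{I_i}(H)$. Together the $S_i$ have at most $N$ eigenvalues. These lie in $[0,1]$ and sum to $\nu_\mu$. Call an eigenvalue *large* if it is at least $N^{-4}$.

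If there is a large eigenvalue, some eigenvector $\psi$ of $H$ with eigenvalue in $I$ has $\|1_{A_\mu'}\psi\|^2\ge N^{-5}$. By (19), $\mathcal E_\mu$ occurs.

If there are two, take corresponding orthonormal eigenvectors $\psi_1,\psi_2$ of the $S_i$, and let $\phi_s$ be the normalized vector $1_{A_\mu'}\psi_s$. For $\lambda\in I_i$ and $|t-E_i|>2T/N$ we have $|t-E_i|\le2|t-\lambda|$. Expand $\psi_s$ in eigenvectors of $H$, and apply (19) to the spectral part of $1_{A_\mu'}\psi_s$ outside $[E_i-2T/N,E_i+2T/N]$. This gives
$$\|(H-E_i)\phi_s\|\le2T/N+CN^{-16}.$$
If $\psi_1,\psi_2$ belong to the same $S_i$, then $\phi_1\perp\phi_2$. Otherwise their overlap is $O(1/N)$, because the energies are separated. By (20), $\mathcal M_\mu$ occurs.

We have shown that on $\Omega\cap\mathcal G_\mu$
$$\nu_\mu\le1_{\mathcal E_\mu}+N^{-3}+N|A_\mu|\,1_{\mathcal M_\mu}.$$
By (18) and (21), $\limsup\sum_\mu\mathbb E(\nu_\mu-1_{\mathcal E_\mu})_+\le C/\rho$. The sum does not depend on $\rho$, so it tends to zero.

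Conversely, let $I^+$ be the $N^{-2}$–neighbourhood of $I$. On $\Omega\cap\mathcal E_\mu$ we have $\operatorname{tr}(1_{A_\mu'}1_{I^+}(H))\ge1-N^{-15}$. By Lemma 2(a), the mean number of levels in $I^+\setminus I$ is $O(1/N)$. Hence $\sum_\mu\mathbb E(1_{\mathcal E_\mu}-\nu_\mu)_+\to0$, and (17) follows.

**Step 4: proof of (a).** For $\beta=2$, invariance gives $\mathbb E\nu_\mu=|A_\mu'|\Lambda$. By (17), $\max_\mu\mathbb P(\mathcal E_\mu)\to0$, and the sum of $\mathbb P(\mathcal E_\mu)$ over the cells kept in class $\beta$ tends to $\beta\Lambda/2$.

For $\beta=1$, the function $\langle x^m,1_I(H)x^m\rangle$ is invariant under $x\mapsto\bar x$. In both classes, (3), Lemma 2(a) and (17) therefore give
$$\mathbb E\Big|\frac\beta2\operatorname{tr}1_I(H)-\sum_\mu1_{\mathcal E_\mu}\Big|\to0.$$
Since the $\mathcal E_\mu$ are independent, $\frac\beta2\operatorname{tr}1_I(H)$ converges in law to a Poisson variable of mean $\beta\Lambda/2$. Also $\mathbb E\operatorname{tr}1_I(H)\to\Lambda$. So for $\beta=1$, the unfoldings by $\bar n$ and by $\bar n_U$ agree asymptotically on bounded windows.

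The random measures are tight by Lemma 2(a). Any limit point has no fixed atoms and has Poisson counts on all finite unions of intervals, taken in the disjoint union of one real line for each $E_i$. Rényi's theorem [20] states that such a point process is a Poisson process. This proves (a).

**Step 5: proof of (b).** By Lemma 2 and the agreement of the two unfoldings, the interval $\bar n(\Delta)$ has length of order $N$. Let
$$h(u)=\#\{j:u\le u_j<u+1,\ u_{j+1}-u_j>s\}\le1+1/s.$$
The numerator in (b) equals $\int_{\bar n(\Delta)}h(u)\,du+O(1)$. The count $h$ is a bounded local functional, and it is continuous at almost every limiting configuration.

By (a) and compactness, $\mathbb Eh(u)\to\frac\beta2e^{-\beta s/2}$ uniformly in $u$. Likewise $\operatorname{Cov}(h(u),h(u'))\to0$ uniformly over pairs whose energies differ by at least $\epsilon$. The other pairs form a fraction $O(\epsilon)$, by Lemma 2(a). Chebyshev's inequality proves (b).

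**Step 6: proof of (c).** By Lemma 2(a) we can choose $I$ to contain the given window. The nonnegative variable
$$\operatorname{tr}1_I(H)-\frac2\beta\sum_\mu\nu_\mu1_{\mathcal G_\mu}$$
has mean at most $C/\rho+o(1)$, by (18). Suppose that it is less than $\frac12$ and that $\Omega$ occurs.

Let $\psi$ be a normalized eigenvector with eigenvalue $\lambda\in I$. There is a cell for which $\mathcal G_\mu$ occurs and $\|1_{A_\mu'}\psi\|^2\ge1/(4N)$, after replacing $\psi$ by $\bar\psi$ if necessary when $\beta=1$. By (19) and (20), the normalized vector $\phi$ proportional to $\Pi1_{A_\mu'}\psi$ is $\rho$–concentrated at some $x$ and satisfies $\|(H-\lambda)\phi\|\le N^{-15}$. For $\beta=1$ its conjugate has the same properties at $\bar x$, and the two vectors have overlap $o(1)$.

By (a), with probability tending to one, at most $2/\beta$ levels lie within $N^{-2}$ of any point of $I$. Then $\psi$ lies within $o(1)$ of the span of these $2/\beta$ vectors. Lemma 8(a), with $\rho$ large, proves (c). ∎

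## 9. Fixed Rank

We return to the limit of [5], with both $k$ and $l$ fixed. For the GOE or GUE, scaled to a spectrum of width of order one, the quantity bounded below is $O(s^{\beta+1})$ as $s\to0$.

**Theorem 3.** *Fix $k\ge2$, $l\ge2$ and $\beta\in\{1,2\}$. There is $b>0$ such that, for every $s>0$,*
$$\liminf_{m\to\infty}\frac1N\,\mathbb E\,\#\{i<j:\lambda_j-\lambda_i\le s/N\}\ge bs.$$

*Proof.* Let $e_1,e_2$ be the first two basis states, with occupation numbers $n_1,n_2$. The operators $U_i=U_{e_i}=\binom{n_i}k/\binom mk$ satisfy $U_i\le(n_i/m)^2$. Put $H_0=U_1+U_2$.

Decompose orthogonally $W=W'+\xi\pi_{e_1}$. The event $\|W'-\pi_{e_2}\|\le10^{-4}$ has a positive probability that does not depend on $m$. Fix such a $W'$, and let $\xi$ range over $[1,1.01]$, where its density is bounded below. Then $\|H-H_0\|\le0.011$.

Let $H^+$ and $H^-$ be the compressions of $H$ to $n_1>n_2$ and to $n_1\le n_2$. Let $\psi$ be a normalized eigenvector of either, with eigenvalue at least $0.7$. Let $P_j$ be the projection on $|n_1-n_2|\le2kj$. For $2kj\le m/10$ we have $H_0\le0.505$ on its range. Since $H$ changes $n_1-n_2$ by at most $2k$,
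$$0.19\,\|P_j\psi\|\le0.011\,\|P_{j+1}\psi\|.$$
Hence $\|P_1\psi\|$ is exponentially small in $m$. So is the norm of $H-H^+\oplus H^-$ on the span of these eigenvectors. By Weyl's inequality, the eigenvalues of $H^+\oplus H^-$ above $0.7$ match distinct eigenvalues of $H$, with exponentially small errors.

The diagonal entries of $H_0$ are $(n_1/m)^k+(n_2/m)^k+o(1)$. By Weyl's inequality again, at $\xi=1$ the operator $H^+$ has at least $N/C$ eigenvalues in $[0.8,0.8004]$, and $H^-$ has at least $N/C$ in $[0.8005,0.8009]$.

As $\xi$ increases, each level moves with velocity $\langle\psi,U_1\psi\rangle\in[0,1]$. For $H^-$ this is at most $\frac14$. For the selected levels of $H^+$ it is at least $0.8-0.011-\frac14>\frac12$, because $U_2\le\frac14$ there.

Each selected level of $H^+$ therefore overtakes each selected level of $H^-$. For large $m$, the two stay within $s/(2N)$ of each other on a $\xi$–interval of length at least $s/N$. Summing over the $N^2/C^2$ pairs proves the claim. ∎

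## 10. Conclusions

For a fixed number of single–particle states and $k/m\to c\in(0,1)$, the Bosonic embedded ensembles have a localized phase that holds a positive fraction of the levels. In it the eigenstates are condensates at almost independent positions in $\mathbb{CP}^{l-1}$, and the levels are Poissonian. Time reversal pairs conjugate condensates and produces doublets of the kind seen numerically in [9]. For $l=2$ and $c\to0$, this phase exhausts the spectrum.

We have proved nothing about the local statistics at $|E|\le E_0$. In particular, we do not know whether $E_*(l)$ is the limiting position of a true mobility edge for $l\ge3$. Our Poisson theorem does not cover general sequences $k=o(m)$, for which the constant in Lemma 8 degenerates. For fixed $k$, Theorem 3 rules out Wigner–Dyson two–level correlations in the ensemble average at every $l$, but the limit law remains open.

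## References

[1] K. K. Mon and J. B. French, Ann. Phys. **95** (1975) 90.

[2] J. Tall and S. Tomsovic, arXiv:2604.14522; V. K. B. Kota, N. D. Chavda and M. Vyas, arXiv:2606.29210.

[3] J.-D. Urbina and K. Richter, arXiv:2604.12745.

[4] L. Benet, T. Rupp and H. A. Weidenmüller, Phys. Rev. Lett. **87** (2001) 010601.

[5] T. Asaga, L. Benet, T. Rupp and H. A. Weidenmüller, arXiv:cond-mat/0107363.

[6] T. Asaga, L. Benet, T. Rupp and H. A. Weidenmüller, arXiv:cond-mat/0107364.

[7] K. Patel, M. S. Desai, V. Potbhare and V. K. B. Kota, Phys. Lett. A **275** (2000) 329.

[8] L. Benet, C. Jung and F. Leyvraz, J. Phys. A **36** (2003) L217; L. Benet, F. Leyvraz and T. H. Seligman, arXiv:nlin/0306009.

[9] S. Hernández-Quiroz and L. Benet, arXiv:0911.4702.

[10] F. Wegner, Z. Phys. B **44** (1981) 9; J.-M. Combes and P. D. Hislop, J. Funct. Anal. **124** (1994) 149; T. Hupfer, H. Leschke and S. Warzel, J. Math. Phys. **42** (2001) 5626.

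[11] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88** (1983) 151; F. Germinet and A. Klein, Commun. Math. Phys. **222** (2001) 415.

[12] J.-M. Combes and P. D. Hislop, Commun. Math. Phys. **177** (1996) 603; W.-M. Wang, J. Funct. Anal. **146** (1997) 1.

[13] S. A. Molchanov, Commun. Math. Phys. **78** (1981) 429; N. Minami, Commun. Math. Phys. **177** (1996) 709.

[14] N. Dupont et al., arXiv:2604.09224.

[15] A. Dietlein and A. Elgart, arXiv:1712.03925.

[16] F. Klopp, Commun. Math. Phys. **303** (2011) 233.

[17] F. Severo, Ann. H. Lebesgue **5** (2022) 987, arXiv:2105.05219.

[18] A. Rivera and H. Vanneuville, Ann. H. Lebesgue **3** (2020) 169.

[19] F. A. Berezin, Commun. Math. Phys. **40** (1975) 153.

[20] A. Rényi, Studia Sci. Math. Hungar. **2** (1967) 119.
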